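\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assume}{Assumption}

\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ti}{{t,i}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\Vb}{\overline{V}}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title{\LARGE\bf A Short Regret Analysis for Distributed Linear Bandits
with Delayed Context Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Lin and Moothedath that $M$ agents, who see the
context of a $d$-dimensional linear bandit only after acting, attain regret
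$O(d\sqrt{MT}\log^2T)$ with communication cost $O(M^{1.5}d^3)$. The existing
proof separates good epochs from bad ones to bound the regret, and long epochs
from short ones to bound the communication. We replace both case analyses by
one elementary lemma that treats all epochs alike. The theorem as printed
needs three corrections, concerning a context common to all agents, short
horizons, and the confidence level. We prove the corrected theorem with the
original constants, and show by example that none of the three corrections
can be omitted.
\end{abstract}

\section{Introduction}
In many sequential decision problems the context is known only through a
forecast when the action is chosen, and is revealed afterwards
\cite{kirschner}. Lin and Moothedath \cite{lin} study such a linear bandit
with $M$ agents who pool their data through a server. Each agent follows an
upper confidence bound (UCB) rule and asks for a synchronization once it has
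gathered enough new information. Theorem~1 of \cite{lin} asserts that, with
probability at least $1-M\delta$, the total regret over $T$ rounds satisfies
\begin{multline}\label{eq:target}
\R(T)\le 4\beta_T\sqrt{MTd\log(MT)}\,\big(1+\log(MT)\big)\\
+4(\beta_T+1)\sqrt{2MT\log(3/\delta)},
\end{multline}
where $\beta_T$ bounds the confidence radii. For $\delta=1/(M^2T)$ and $T>M$
it concludes that the regret is $O(d\sqrt{MT}\log^2T)$ and the communication
cost is $O(M^{1.5}d^3)$.

Our aim is a simpler proof. The difficulty is that, between synchronizations,
an agent lacks the data of the others. Suppose that such a period lasts $n$
rounds and raises the pooled log-determinant by $\Delta$, and let $Y$ be the
sum of the confidence widths in it. A trace--determinant inequality gives
$e^{-\Delta/2}Y\le\sqrt{Mn\Delta}$, and the synchronization rule gives a fixed
bound $Y\le Q$. Since $1\le e^{-\Delta/2}+\Delta/2$,
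\[
Y\le\sqrt{Mn\Delta}+Q\Delta/2 .
\]
This can be summed directly over all periods. The sum of the numbers
$\sqrt{n\Delta}$ also bounds the number of synchronizations.

The contributions are as follows.
\begin{itemize}
\item We obtain the regret and communication bounds from one deterministic
lemma. It needs no classification of epochs, no imaginary centralized agent,
and no comparison of that agent's norms with those of the real agents.
\item We rely on only two cited results, the single-agent confidence ellipsoid
and the Azuma--Hoeffding inequality. No lemma of \cite{lin} is assumed.
\item We show that the printed statement is false in three respects, and prove
it with these corrected.
\end{itemize}

Section~\ref{sec:prob} fixes the model and Section~\ref{sec:rel} discusses
earlier work. Section~\ref{sec:main} contains the theorem and its complete
proof. Section~\ref{sec:ex} gives the counterexamples, on which the proof does
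not depend, and Section~\ref{sec:con} concludes.

\section{Problem Setting and Notations}\label{sec:prob}
\subsection{Notations}
We write $\|z\|_V=\sqrt{z^\top Vz}$ and $[N]=\{1,\dots,N\}$. The vectors
$e_1,\dots,e_d$ are the standard basis of $\Rb^d$, and $\preceq$ is the
positive semidefinite order. Throughout, $MT\ge2$, $\delta\in(0,1)$, and
\[
L=\log(MT),\quad \ell=\log\frac3\delta,\quad
\Gamma=d\log\Big(1+\frac{MT}{d}\Big).
\]
Since $\log(1+x)/\log x$ decreases for $x>1$, we have $\Gamma\le1.6\,dL$, and
$\Gamma\le1.2\,dL$ if $MT\ge5$.

\subsection{Problem Setting: Distributed Linear Bandits with Delayed Contexts}
An action $x$ in a finite set $\X$ and a context $c$ determine a known feature
vector $\phi_{x,c}\in\Rb^d$. In round $t\in[T]$ nature announces a context
distribution $\mu_t$, which may depend on the past, as in \cite{kirschner}.
Each agent $i\in[M]$ picks an action $x_\ti$. It then sees its context $c_\ti$
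and the reward
\[
y_\ti=\langle\ts,\phi_\ti\rangle+\eta_\ti,\qquad
\phi_\ti:=\phi_{x_\ti,c_\ti}.
\]
Let $\F_t$ be the history up to and including $\mu_t$ and the actions of round
$t$, and let $\E_t=\E[\,\cdot\mid\F_t]$. Given $\F_t$, each $c_\ti$ has law
$\mu_t$. We set $\kappa=1$ if $c_{t,1},\dots,c_{t,M}$ are conditionally
independent in every round, and $\kappa=M$ otherwise. The second case includes
a context common to all agents.

Put $\psi_{x,\mu}=\E_{c\sim\mu}[\phi_{x,c}]$, and let $x_t^\star$ maximize
$\langle\ts,\psi_{x,\mu_t}\rangle$. The regret is
\[
\R(T)=\sum_{t=1}^Tr_t,\qquad
r_t=\sum_{i=1}^M\langle\ts,\phi_{x^\star_t,c_\ti}-\phi_\ti\rangle .
\]
The communication cost counts the scalars exchanged with the server.

\begin{assume}\label{as:noise}
Given $\F_t$, the contexts of round $t$, and $\eta_{t,1},\dots,\eta_{t,i-1}$,
the noise $\eta_\ti$ is $\sigma$-subgaussian.
\end{assume}
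\begin{assume}\label{as:bound}
We have $\|\ts\|_2\le S$. For all $x$ and $c$, we have
$\|\phi_{x,c}\|_2\le D$ and $\langle\ts,\phi_{x,c}\rangle\in[0,1]$.
\end{assume}

We take $D=1$, as the derivation of \eqref{eq:target} does in
\cite[Lemma~7]{lin}; Remark~2 covers general $D$. Constants in $O(\cdot)$
depend only on $\sigma$, $S$ and $D$.

\section{Related Work}\label{sec:rel}
Confidence ellipsoids and the log-determinant potential are taken from
\cite{abbasi}. Bandits with context distributions were introduced in
\cite{kirschner}. The passage from expected to realized features, by Jensen's
inequality and two martingales, is the argument of \cite{kirschner,lin}, and we
keep it.

The synchronization rule is due to Wang, Hu, Chen and Wang \cite{wang}. Their
analysis, adapted in \cite{lin}, is the closest to ours. It compares the
agents with one centralized agent on the epochs in which the determinant at
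most doubles, treats the remaining epochs separately, and counts
synchronizations by a second division according to length. The later analyses
of such rules that we know retain these divisions; see \cite{wei} for the
first and \cite{liang} for the second. Lemma~\ref{lem:epoch} removes both.

The ingredients of that lemma have relatives in single-agent problems. Batched
widths are controlled by traces in \cite{han}, and by the exponential of the
missing information in \cite{desautels}. A bound of the same additive shape is
proved for delayed rewards in \cite{howson}. Finally, \cite{he} observed, for
an asynchronous protocol, that the data held by an agent need not follow a
fixed filtration. The same issue arises here, and Lemma~\ref{lem:conf} deals
with it.

\section{Distributed UCB with Context Observation}\label{sec:main}
\subsection{Algorithm and Guarantee}
Algorithm~\ref{alg} restates the algorithm of \cite{lin}, with the agents
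acting in parallel. Before round $t$, agent $i$ holds all samples $(\phi,y)$
up to the last synchronization, together with its own later samples. Summing
over these, it forms
\[
\Vb_\ti=I+\sum\phi\phi^\top,\qquad
\hat\theta_\ti=\Vb_\ti^{-1}\sum\phi\,y,
\]
and the ellipsoid
$\B_\ti=\{\theta:\|\theta-\hat\theta_\ti\|_{\Vb_\ti}\le\beta_\ti\}$, where
\[
\beta_\ti=\sigma\sqrt{2\log\big(\det(\Vb_\ti)^{1/2}/\rho\big)}+S .
\]
Here $\rho\in(0,1)$ is the confidence parameter, equal to $\delta/3$ in
\cite{lin}. We put $\beta_T=\max_{t,i}\beta_\ti$.

\begin{algorithm}[t]
\caption{Distributed UCB with delayed contexts \cite{lin}}\label{alg}
\begin{algorithmic}[1]
\State $B=TL/(dM)$, $t_{\rm last}=0$, $V_{\rm last}=I$
\For{$t=1,\dots,T$}
\For{each agent $i$, in parallel}
\State $(x_\ti,\tilde\theta_\ti)\in
\arg\max_{(x,\theta)\in\X\times\B_\ti}\langle\theta,\psi_{x,\mu_t}\rangle$
\State Play $x_\ti$, then observe $c_\ti$ and $y_\ti$
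\State Signal if $(t-t_{\rm last})\log
\frac{\det(\Vb_\ti+\phi_\ti\phi_\ti^\top)}{\det V_{\rm last}}\ge B$
\EndFor
\If{some agent signals}
\State Pool the sums $\sum\phi\phi^\top$, $\sum\phi y$ via the server
\State $t_{\rm last}=t$,
$V_{\rm last}=I+\sum_{s\le t}\sum_q\phi_{s,q}\phi_{s,q}^\top$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The synchronizations cut $[T]$ into intervals called \emph{epochs}. We shall
see that their number is at most
\[
\nu:=1+\sqrt{T\Gamma/B}\le3d\sqrt M .
\]
Let $\Ev$ be the event that $\ts\in\B_\ti$ for all $t$ and $i$.

\begin{theorem}\label{thm:main}
Each of the following holds on $\Ev$, outside an event of probability at most
$2\delta/3$.

(a) For all values of the parameters,
\begin{multline}\label{eq:main}
\R(T)\le\beta_T\big(2\sqrt{MT\Gamma}+M(\sqrt{2B}+1)\Gamma\big)\\
+(\beta_T+1)\sqrt{2\kappa MT\ell}.
\end{multline}
If $B\ge1$, the first term is at most the first term of \eqref{eq:target}, so
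\eqref{eq:target} holds whenever $\kappa\le16$.

(b) If $B<1$ and $\kappa=1$, then \eqref{eq:target} holds with
$\max\{\beta_T,B^{-1/2}\}$ in place of $\beta_T$.

These bounds hold with probability at least $1-M\delta$ if
$\rho=\delta/(3\nu)$, and at least $1-M\nu\delta$ if $\rho=\delta/3$. With
either choice, if $\kappa=1$, $T>M$ and $\delta=1/(M^2T)$, they are
$O(d\sqrt{MT}\log^2T)$. The communication cost is always $O(M^{1.5}d^3)$.
\end{theorem}

The proof is in Section~\ref{sec:analysis}. The statement departs from
\cite[Theorem~1]{lin} in three places.
\begin{enumerate}
\item The model of \cite{lin} has a common context, but its Lemmas~6 and~7
treat the context as drawn afresh for each agent. For a common context and
large $M$, both \eqref{eq:target} and the stated order are false (Example~1).
The factor $\kappa$ covers both readings.
\item When $B<1$, that is, $T\log(MT)<dM$, the bound \eqref{eq:target} can
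fail unless $\beta_T$ is enlarged (Example~2). The enlargement in (b) does not
affect the stated order.
\item Lemma~2 of \cite{lin} asserts that $\Pb(\Ev^c)\le M\rho$. Wherever this
is valid, Theorem~\ref{thm:main} gives probability $1-M\delta$ already for
$\rho=\delta/3$. In general both that lemma and that probability are false
(Example~3), which is why $\nu$ appears.
\end{enumerate}

\subsection{Regret Analysis}\label{sec:analysis}
We first record the two probabilistic tools, then prove the main lemma, and
finally deduce the theorem.

\begin{prop}[Theorem~2, \cite{abbasi}]\label{prop:aps}
Let $(\mathcal G_j)$ be a filtration. Let $X_j\in\Rb^d$ be
$\mathcal G_{j-1}$-measurable, and let $\eta_j$ be $\mathcal G_j$-measurable
and $\sigma$-subgaussian given $\mathcal G_{j-1}$. Put
$y_j=\langle\ts,X_j\rangle+\eta_j$, where $\|\ts\|_2\le S$, and
$A_n=I+\sum_{j\le n}X_jX_j^\top$. With probability at least $1-\rho$, for all
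$n\ge0$,
\[
\Big\|A_n^{-1}\sum_{j\le n}X_jy_j-\ts\Big\|_{A_n}
\le\sigma\sqrt{2\log\frac{\det(A_n)^{1/2}}{\rho}}+S.
\]
\end{prop}

\begin{prop}[Azuma--Hoeffding, see \cite{mcdiarmid}]\label{prop:azuma}
If each of $n$ martingale differences lies in a predictable interval of length
$b$, their sum exceeds $b\sqrt{n\ell/2}$ with probability at most
$e^{-\ell}=\delta/3$.
\end{prop}

We use this in its bounded-differences form. Let $f_t$ be determined by $\F_t$
and the contexts of round $t$, and suppose that changing one context changes
$f_t$ by at most $b$. Then, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:conc}
\sum_t(f_t-\E_tf_t)\le b\sqrt{\kappa MT\ell/2}.
\end{equation}
Indeed, for $\kappa=M$ the sum has $T$ differences of range $Mb$. For
$\kappa=1$, revealing the contexts one at a time gives $MT$ differences of
range $b$.

Define the widths
\[
w_\ti=\|\phi_\ti\|_{\Vb_\ti^{-1}}\in[0,1],\qquad g_t=\sum_{i=1}^Mw_\ti .
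\]
The next lemma holds for every run of the algorithm. Its main case is $H=M$,
in which the left side is simply $\sum_tg_t$.

\begin{lemma}\label{lem:epoch}
There are at most $\sqrt{T\Gamma/B}$ synchronizations, and for every $H>0$,
\[
\sum_{t=1}^T\min\{g_t,H\}\le\sqrt{MT\Gamma}+\tfrac12(M\sqrt{2B}+H)\,\Gamma .
\]
\end{lemma}
\begin{proof}
Let epoch $p$ have $n_p$ rounds. Let $V_p$ be $I$ plus the sum of
$\phi_\ti\phi_\ti^\top$ over all agents and the first $p$ epochs, and put
$\Delta_p=\log(\det V_p/\det V_{p-1})$. Every $V_p$ has trace at most $d+MT$,
so $\sum_p\Delta_p\le\Gamma$ by the AM--GM inequality. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_p\sqrt{n_p\Delta_p}\le\sqrt{T\Gamma}.
\end{equation}
If epoch $p$ ends with a signal, then $n_p\Delta_p\ge B$, because the matrix
of the signalling agent is $\preceq V_p$. Thus \eqref{eq:cs} gives the first
claim.

Let $Y_p$ be the sum of $\min\{g_t,H\}$ over epoch $p$. Fix an agent $i$ and
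sum over the first $n_p-1$ rounds of the epoch. Since
$\det(V+\phi\phi^\top)=(1+\|\phi\|_{V^{-1}}^2)\det V$, the agent's
log-determinant grows by $\sum_t\log(1+w_\ti^2)$ in these rounds. It has not
signalled, and $x\le2\log(1+x)$ on $[0,1]$, so
\[
\Big(\sum_tw_\ti\Big)^2\le2(n_p-1)\sum_t\log(1+w_\ti^2)\le2B .
\]
The last round adds at most $H$ to $Y_p$. Hence $Y_p\le Q:=M\sqrt{2B}+H$.

Next let $A=V_{p-1}^{-1/2}(V_p-V_{p-1})V_{p-1}^{-1/2}\succeq0$. Expanding the
product of eigenvalues gives $1+\tr A\le\det(I+A)=e^{\Delta_p}$. Summing now
over all agents and the whole epoch, in which $\Vb_\ti\succeq V_{p-1}$, we get
\[
\frac{Y_p^2}{Mn_p}\le\sum_{t,i}w_\ti^2\le\tr A
\le e^{\Delta_p}-1\le\Delta_pe^{\Delta_p}.
\]
Therefore
\[
Y_p\le e^{-\Delta_p/2}Y_p+\tfrac12\Delta_pY_p
\le\sqrt{Mn_p\Delta_p}+\tfrac12Q\Delta_p .
\]
Sum over $p$ and apply \eqref{eq:cs}.
\end{proof}

\begin{lemma}\label{lem:conf}
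$\Pb(\Ev^c)\le M\nu\rho$.
\end{lemma}
\begin{proof}
Fix $i\in[M]$ and a positive integer $p\le\nu$, and order the pairs $(s,q)$
lexicographically. Let $X_{s,q}=\phi_{s,q}$ if $q=i$ or round $s$ lies in one
of the first $p-1$ epochs, and $X_{s,q}=0$ otherwise. The epoch of a round is
known before the round begins, so Proposition~\ref{prop:aps} applies. For $t$
in epoch $p$, the first $M(t-1)$ terms produce exactly $\Vb_\ti$ and
$\hat\theta_\ti$. There are at most $\nu$ epochs by Lemma~\ref{lem:epoch}, so
a union bound over $i$ and $p$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\psi_\ti=\psi_{x_\ti,\mu_t}=\E_t\phi_\ti$. On $\Ev$, optimism,
Cauchy--Schwarz and Jensen's inequality give
\begin{align*}
\langle\ts,\psi_{x_t^\star,\mu_t}-\psi_\ti\rangle
&\le\langle\tilde\theta_\ti-\ts,\psi_\ti\rangle\\
&\le2\beta_T\|\psi_\ti\|_{\Vb_\ti^{-1}}\le2\beta_T\,\E_tw_\ti .
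\end{align*}
Summing over the agents,
\begin{equation}\label{eq:opt}
0\le\E_tr_t\le2\beta_T\,\E_tg_t .
\end{equation}
Apply \eqref{eq:conc} to $r_t$ with $b=2$ and to $-g_t$ with $b=1$. On $\Ev$,
outside an event of probability $2\delta/3$,
\[
\R(T)\le2\beta_T\sum_tg_t+(\beta_T+1)\sqrt{2\kappa MT\ell}.
\]
Lemma~\ref{lem:epoch} with $H=M$ now gives \eqref{eq:main}. We have
$2\sqrt{MT\Gamma}\le4\sqrt{MTdL}$, and for $B\ge1$,
\[
M(\sqrt{2B}+1)\Gamma\le1.6(\sqrt2+1)M\sqrt B\,dL\le4L\sqrt{MTdL}.
\]
This proves (a).

\smallskip\noindent\textbf{Short horizons:}
For (b) we repeat the argument with a lower cap. Put
$\beta=\max\{\beta_T,B^{-1/2}\}>1$, $H=M\sqrt B$ and $h_t=\min\{g_t,H\}$. As
$\sqrt{MTdL}=MTL/H$, the claimed bound exceeds the trivial bound $MT$ if
$H\le4$. So let $H>4$. Then $M\ge5$ and $\Gamma\le1.2\,dL$.

For $a\in[0,1]$ we have $h_t\ge ag_t-(ag_t)^2/(4H)$, and independence gives
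$\E_tg_t^2\le(\E_tg_t)^2+\E_tg_t$. Writing $u=a\,\E_tg_t$, we obtain
\[
\E_th_t\ge u\Big(1-\frac{u+1}{4H}\Big)
\quad\text{for all }u\in[0,\E_tg_t].
\]
By \eqref{eq:opt} we may take $u=\E_tr_t/(2\beta)$, which is at most
$M/(2\beta)\le H/2$. Hence $\E_tr_t\le\frac83\beta\,\E_th_t$. Now
\eqref{eq:conc}, applied to $r_t$ and $-h_t$, and Lemma~\ref{lem:epoch} give
\begin{multline*}
\R(T)\le\tfrac43\beta\big(2\sqrt{MT\Gamma}+(\sqrt2+1)M\sqrt B\,\Gamma\big)\\
+(\tfrac43\beta+1)\sqrt{2MT\ell}.
\end{multline*}
Since $\frac43\cdot1.2=1.6$ and $\frac83\sqrt{1.2}<4$, (b) follows as before.

\smallskip\noindent\textbf{Probability and order:}
By Lemma~\ref{lem:conf}, each bound fails with probability at most
$M\nu\rho+2\delta/3$, which gives the two stated probabilities. If $T>M$ and
$\delta=1/(M^2T)$, then $L$ and $\ell$ are $O(\log T)$,
$B^{-1/2}=O(\sqrt d)$, and
\[
\beta_T\le\sigma\sqrt{\Gamma+2\log(1/\rho)}+S=O(\sqrt{d\log T}).
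\]
For $\kappa=1$ the regret is therefore $O(d\sqrt{MT}\log^2T)$, by (a) if
$B\ge1$ and by (b) if $B<1$.

\smallskip\noindent\textbf{Communication:}
By Lemma~\ref{lem:epoch} there are fewer than $3d\sqrt M$ synchronizations.
Each transmits $O(Md^2)$ scalars, for a total of $O(M^{1.5}d^3)$.
\end{proof}

\noindent\emph{Remark 1 (common context).}
For $\kappa=M$ the loss can be isolated. Since $e^{-x}\le1-x/2$ on $[0,1]$,
the variable $\exp\sum_t(\frac12\E_tg_t-g_t)/M$ has mean at most $1$. By
Markov's inequality, $\sum_t\E_tg_t\le2\sum_tg_t+2M\ell$ with probability at
least $1-\delta/3$. Use this in place of \eqref{eq:conc} for $-g_t$, and let
$B\ge1$, $T>M$ and $\delta=1/(M^2T)$. With the probabilities stated in
Theorem~\ref{thm:main}, we get
\begin{align*}
\textstyle\sum_t\E_tr_t&=O(d\sqrt{MT}\log^2T),\\
\R(T)&\le O(d\sqrt{MT}\log^2T)+M\sqrt{2T\ell}.
\end{align*}
Example~1 shows that a term of order $M\sqrt T$ must be present in the second
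bound.

\smallskip\noindent\emph{Remark 2 (general $D$).}
For $D>1$, put $w_\ti=\|\phi_\ti\|_{\Vb_\ti^{-1}}/D$ and
$\Gamma=d\log(1+MTD^2/d)$. In Lemma~\ref{lem:epoch} the local log-determinant
then grows by at least $\sum_t\log(1+w_\ti^2)$, and the rest of its proof is
unchanged. Inequality \eqref{eq:opt} holds with $D\beta_T$ for $\beta_T$. Thus
$\nu$, the regret and the communication cost keep their orders.

\section{Counterexamples}\label{sec:ex}
The examples below justify the three corrections. The \emph{index} of a vector
$z$ is $\langle z,\hat\theta_\ti\rangle+\beta_\ti\|z\|_{\Vb_\ti^{-1}}$. An
agent plays an action whose expected feature has the largest index. In
Examples~1 and~2 we take $\sigma=0$, $S=1$ and $\delta=1/(M^2T)$, so that
$\beta_T=1$, and we let $M\to\infty$. In Examples~2 and~3 every $\mu_t$ is a
point mass, so nature simply offers two feature vectors in each round.

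\smallskip\noindent\textbf{Example 1 (common context):}
Let $d=2$, $\ts=e_1$ and $T=M^2$, and let the common context $c_t$ be uniform
on $\{-1,1\}$. The optimal action has feature $(\frac12+\epsilon,0)$, and two
other actions have features $(\frac12+\frac{c_t}4,\pm\frac12)$. By the strict
triangle inequality, the index of $(\frac12,0)$ is always smaller than the
larger of the indices of $(\frac12,\pm\frac12)$. Only finitely many histories
use just the latter two actions, so for small $\epsilon>0$ the optimal action
is never played. Then $\R(T)=MT\epsilon-\frac M4\sum_tc_t$. By the central
limit theorem, $\R(T)\ge M\sqrt T/4=M^2/4$ with probability at least $0.15$
for large $M$. But both $d\sqrt{MT}\log^2T$ and the right side of
\eqref{eq:target} are $O(M^{1.5}\log^2M)$.

\smallskip\noindent\textbf{Example 2 (short horizon):}
Let $T=2M$, $d=T+1$ and $\ts=e_d$. In round $t$ offer $e_t$ and $e_d/2$. By
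induction their indices are $1$ and $1/2$, so every agent plays $e_t$ and
$\R(T)=M^2$. The right side of \eqref{eq:target} is $O(M^{1.5}\log^{1.5}M)$.

\smallskip\noindent\textbf{Example 3 (confidence level):}
Let $M=2$, $\rho=\delta/3$ and $\sigma=1$, with independent standard normal
noise. Let $d=\lceil\log^2T\rceil$ and $\ts=Se_d$. We fix constants
$k,\delta,m,S$ below and then let $T\to\infty$, so that $B\to\infty$ and
$B=o(T)$. Consider the statistic
\[
N=\det(\Vb_{t,1})^{-1/2}
\exp\big(\tfrac12\|\hat\theta_{t,1}\|^2_{\Vb_{t,1}}\big)
\]
of agent~1. It exceeds $3/\delta$ exactly when
$\|\hat\theta_{t,1}\|_{\Vb_{t,1}}>\beta_{t,1}-S$.

A \emph{probe} is a round in which both features equal a new basis vector
$e_j$, $j<d$. If agents~1 and~2 receive rewards $a$ and $b$, the probe
contributes to $N$ the factor $X=2^{-1/2}e^{a^2/4}$ until the next
synchronization, and the factor $Z=3^{-1/2}e^{(a+b)^2/6}$ afterwards. Both
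have mean $1$. Moreover $\log X$ has a density and $\E[X|\log X|]<\infty$.
Under these conditions Cram\'er's estimate \cite[Sec.~XII.5]{feller} states
that, for independent copies $X_j$ of $X$,
\[
u\,\Pb\big(\sup\nolimits_nX_1\cdots X_n>u\big)\to\gamma\in(0,\infty)
\quad\text{as }u\to\infty .
\]
The event $G=\{X>14Z/\gamma\}$ has positive probability, since it occurs when
$|a|$ is large and $b$ is close to $-a$. Put $q=\E[Z\mathbf 1_G]>0$ and fix
$k$ with $(1-q)^k\le\frac12$.

Nature makes a probe. If $G$ fails, it offers zero vectors until the agents
synchronize and then tries again, with at most $k$ attempts in all. Each
failed attempt takes $\lceil B/\log2\rceil=o(T)$ rounds. Let $N_0$ be the
value of $N$ just after the first success, and $N_0=0$ if there is none. Then
\[
\E N_0=\sum_{p=1}^k(1-q)^{p-1}\,\E[X\mathbf 1_G]\ge7/\gamma .
\]
After a success, nature makes up to $m$ further probes in consecutive rounds.
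For large $T$ these cause no synchronization. By Fatou's lemma,
\[
\liminf_{u\to\infty}\,
u\,\Pb\big(N_0\sup\nolimits_nX_1\cdots X_n>u\big)\ge7 .
\]
Fix $\delta$ so small that this probability exceeds $6/u=2\delta$ at
$u=3/\delta$. The law of the probes does not depend on $S$. We can therefore
fix $m$ large and $S\in(0,1)$ small so that, with probability greater than
$2\delta$, one of these probes results in
$\|\hat\theta_{t,1}\|_{\Vb_{t,1}}>\beta_{t,1}$.

When this happens, let $v$ be the vector of length $\frac12$ in the direction
$-\Vb_{t,1}\hat\theta_{t,1}$. It is orthogonal to $e_d$ and has negative index
for agent~1. The index of $v+\epsilon e_d$ is also negative for some
$\epsilon\in(0,\frac12)$ that depends on the probes but not on $T$. From then
on nature offers $0$ and $v+\epsilon e_d$. Agent~1 plays $0$, learns nothing,
and loses $\epsilon S$ per round until the next synchronization. In this epoch
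each local log-determinant grows by at most $(m+1)\log2+\log(1+T)$, so for
large $T$ the loss continues for at least $T/(3\log^2T)$ rounds. No round has
negative regret, and the right side of \eqref{eq:target} is
$O(\sqrt T\log^4T)$. Hence, for large $T$, \eqref{eq:target} fails with
probability greater than $2\delta=M\delta$. By Theorem~\ref{thm:main}(a), it
follows that $\Pb(\Ev^c)>M\rho$ as well.

\section{Conclusion}\label{sec:con}
One inequality per epoch yields the regret bound for distributed UCB with
delayed contexts, and the same summation yields the communication bound. The
theorem of \cite{lin} cannot be proved exactly as printed, and we have proved
it with three corrections. The examples show that each correction is needed in
some form. They do not show that the threshold $B\ge1$ or the factor $\nu$ is
the best possible. In particular, Example~3 chooses $\mu_t$ adaptively, and we
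leave open whether $\nu$ can be removed when $\mu_1,\dots,\mu_T$ are fixed in
advance.

\end{document}
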